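\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\tO}{\tilde{\mathrm{O}}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Greedy MAP Inference for Determinantal Point Processes\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy algorithm is the standard method for maximum a posteriori (MAP) inference in determinantal point processes (DPPs). To select $k$ of $n$ items it reads $\Ord(nk)$ kernel entries, but its Cholesky-based implementations, lazy or not, take $\Theta(nk^2)$ time in the worst case. This paper reduces the cost of MAP inference to $\tO(nk+k^\omega)$, where $\omega$ is the matrix-multiplication exponent. In this time we obtain the greedy $(1-1/\ee-\varepsilon)$ guarantee in the worst case, and the exact greedy sequence when item qualities are randomly perturbed. We also obtain an $\Ord(k^2)\ee^{(1+\varepsilon)k}$-approximation of the determinant, essentially matching the convex-programming ratio, and one ordering whose first $t$ items are an $\ee^{\Ord(t)}$-approximation for every $t\le k$. Any finite approximation requires $\Omega(nk)$ entries, and exact greedy selection in the worst case is as hard as triangle detection.
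\end{abstract}

\section{Introduction}
A determinantal point process (DPP) with a positive semi-definite kernel $L\in\mathbb{R}^{n\times n}$ gives each set $S$ of items a probability proportional to $\det L[S]$ \cite{KT}. Its MAP inference problem asks for the $k$ items with the largest determinant. In practice it is solved by \textsc{Greedy}, which repeatedly adds the item that increases the determinant most. \textsc{Greedy} approximates the log-determinant within $1-1/\ee$ if $L\succeq I$ \cite{NWF}, and the determinant within $(k!)^2$ in general \cite{CM09}.

Given access to the entries of $L$, \textsc{FastGreedy} of Chen et al.~\cite{CZZ} takes $\Ord(nk^2)$ time by maintaining a Cholesky factor. Hemmi et al.~\cite{HOSFI} noticed that the rows of this factor can be updated independently, and hence lazily. Their \textsc{LazyFastGreedy} takes $\Ord(n+U(k+\log n))$ time, where $U$ counts the Cholesky entries it computes. Depending on the input, $U$ ranges from about $k^2/2$ to about $nk$. In the worst case, both algorithms therefore spend about $k$ operations on each kernel entry they read.

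\textbf{Our main contribution} is to remove this factor of $k$. The algorithms above read only the diagonal and the pivot columns of $L$. We also read entries between \emph{unselected} items, which lets $k$ items share one linear solve. As a result, the number of Cholesky entries we compute stays close to the best case of \textsc{LazyFastGreedy}. Our results are as follows; $\tO$ is defined in Section~\ref{sec:bg}.
\begin{enumerate}
\item For every $L\succeq I$, we obtain the ratio $1-1/\ee-\varepsilon$ in $\tO(nk+k^\omega)$ time. With an extra factor $\log\kappa$, where $\kappa$ bounds the diagonal, we run \textsc{Greedy} on any kernel with every gain within $\varepsilon$ of the best (Theorem~\ref{thm:approx}).
\item We compute the \emph{exact} greedy sequence. If the log-qualities of the items carry noise of scale $\sigma$, this takes $\tO((nk/\sigma^3+k^\omega/\sigma)\log\kappa)$ time (Theorem~\ref{thm:exact}).
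\item For every kernel, we approximate the determinant within $\Ord(k^2)\ee^{(1+\varepsilon)k}$ in $\tO(nk+k^\omega)$ time (Theorem~\ref{thm:ek}). In the same time we compute an ordering that improves the greedy guarantee $(t!)^2$ to $\ee^{\Ord(t)}$ for all prefix lengths $t$ at once (Theorem~\ref{thm:nested}).
\item The term $nk$ is necessary, and exact greedy selection without noise is as hard as triangle detection (Section~\ref{sec:lb}).
\end{enumerate}
The speed-up does not depend on fast matrix multiplication: with $\omega=3$, the bound is already $\tO(nk)$ for $n\ge k^2$. Our results are asymptotic and assume exact arithmetic. We do not study numerical stability or report experiments.

\subsection{Related work}
Lazy evaluation \cite{Min} and stochastic greedy \cite{MBKVK} reduce the number of marginal gains evaluated, but still take order $nk^2$ time in the worst case. Han et al.~\cite{HKPS} approximate gains using a random partition and conjugate gradients. Nikolov \cite{Nik} obtains the ratio $\ee^{k}$ by convex programming, and a ratio $c^k$ is NP-hard for some $c>1$ \cite{CM13}. For related tasks, ridge leverage scores take $\tO(nk^2)$ time \cite{MM} and $k$-DPP sampling takes $\tO(nk^{\omega-1})$ time \cite{ALV}.

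Our estimator builds on stochastic diagonal estimation \cite{BKS} and its combination with low-rank deflation \cite{MMMW,BN,Epp}. Those methods multiply by the whole matrix, which costs $n^2$ here. We multiply only by random diagonal blocks and prove a relative bound for every entry. When feature vectors are available, ordinary random projection suffices \cite{SS,FL}.

Section~\ref{sec:approx} uses decreasing thresholds \cite{BV} and sample-and-prune \cite{KMVV}. Blocks of candidate pivots also appear in \cite{ETW,AD}. Section~\ref{sec:exact} is a smoothed analysis \cite{ST} with a leave-one-out argument in the style of \cite{BVo}. Section~\ref{sec:ek} combines Clarkson's reweighting \cite{Cla}, the multiplicative iteration for John ellipsoids \cite{CCLY}, and an exchangeability argument like that of \cite{CLMMPS}.

\section{Background}\label{sec:bg}
We write $[n]=\{1,\dots,n\}$ and $\overline S=[n]\setminus S$. Submatrices are denoted by $L[S,T]$ and $L[S]=L[S,S]$, and eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. For a vector $w\ge0$, let $|w|=\sum_iw_i$ and $w^A=\prod_{i\in A}w_i$. Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $\Ord(m^\omega)$ time. Inverses, determinants, and Cholesky factors then have the same cost \cite{BH}.

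\paragraph{Computational model.}
Reading an entry of $L$, a real arithmetic operation (including $\sqrt{\cdot}$, $\exp$, and $\log$), and drawing a uniform or Gaussian variable each take unit time. This is the $L$-input setting of \cite{HOSFI}. Let $\varepsilon\in(0,1/2]$, and let $\kappa\ge16$ bound the diagonal of $L$. In Section~\ref{sec:beyond}, we also assume that $\kappa$ is given and that $\lambda_k(L)\ge1/\kappa$.

The notation $\tO$ hides factors polynomial in $\log n$, $1/\varepsilon$, and $\log\log\kappa$. For an integer kernel of rank at least $k$ with $b$-bit entries, we have $\lambda_k(L)\ge(k2^b)^{-k}$, so $\log\log\kappa$ can be taken logarithmic in $kb$.

``With high probability'' (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. We analyze a subroutine that is correct w.h.p.\ as if it were always correct. Formally, we replace its wrong answers by right ones, and the two runs agree w.h.p.

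\paragraph{DPP MAP inference.}
Let $\OPT_t=\max_{|A|=t}\det L[A]$. For the analysis, write $L_{i,j}=\langle\phi_i,\phi_j\rangle$. The \emph{residual} $r_i(S)$ is the squared distance of $\phi_i$ from the span of $\{\phi_j\}_{j\in S}$. It is non-increasing in $S$. For $f(S)=\log\det L[S]$, the marginal gain of $i\notin S$ is $f_i(S)=\log r_i(S)$. \textsc{Greedy} adds an item of largest gain, breaking ties by index, until $|S|=k$ or no gain is positive.

\subsection{Block updates of Cholesky factors}
Suppose $L[S]=V[S]V[S]^\top$ is non-singular and $V[S]$ is lower triangular. The \emph{row} of item $i$ is $V[i,S]=L[i,S]V[S]^{-\top}$. The Schur complement $L/S$ has entries $L_{i,j}-\langle V[i,S],V[j,S]\rangle$ and diagonal $r_i(S)$. For $E=L/S$, we have
\begin{equation}\label{eq:drop}
r_i(S)-r_i(S\cup\{j\})=E_{i,j}^2/E_{j,j},
\end{equation}
where $0/0=0$. The following facts are standard.

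\begin{prop}\label{prop:block}
Suppose all pivot sets have size $\Ord(k)$.
\begin{itemize}
\item[(a)] Given the rows of the pivots, we can extend $m$ rows by $\ell$ new pivots in $\Ord((m+\ell)k^{\omega-1})$ time.
\item[(b)] To \emph{scan} a list means to go through it in order, adding each item whose current residual exceeds a given non-negative threshold. A list of $\Ord(k)$ items can be scanned in $\Ord(k^\omega)$ time.
\end{itemize}
\end{prop}
\begin{proof}
Part (a) needs a product of an $m\times\Ord(k)$ and an $\Ord(k)\times\ell$ matrix, followed by a triangular solve of order $\ell$. We cut the matrices into $\ell\times\ell$ blocks. For (b), form the Schur complement on the list and scan its first half recursively. Then eliminate the accepted items from the second half and scan that. The recurrence is $T(m)=2T(m/2)+\Ord(m^\omega)$.
\end{proof}

\subsection{Rounding by sampling}
Anari et al.~\cite[Corollary~7]{ALV} sample a $k$-set with probability proportional to its principal minor in an $N\times N$ positive semi-definite matrix. Their algorithm takes $\tO(Nk^{\omega-1})$ time and has inverse-polynomial total variation error. An error of $1/10$ suffices for us.

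\begin{prop}\label{prop:round}
Let $G\succeq0$ be $N\times N$ and $w\ge0$, with $\sum_{|A|=k}w^A\det G[A]>0$. In $\tO(N^\omega)$ time, we find w.h.p.\ a $k$-set $S$ with
\[
\det G[S]\ge\frac12\cdot\frac{\sum_{|A|=k}w^A\det G[A]}{\sum_{|A|=k}w^A}.
\]
\end{prop}
\begin{proof}
The sets violating the inequality carry at most half of the total weight $\sum_{|A|=k}w^A\det G[A]$. Take the best of $\Ord(\log n)$ samples for the kernel $(\sqrt{w_iw_j}\,G_{i,j})$.
\end{proof}

\section{Nearly linear time greedy algorithms for DPP MAP inference}

\subsection{Estimating all marginal gains}
In this subsection, the kernel is an arbitrary $K\succeq0$ of order $n$, and $S$ is a set with $|S|\le k$ and $K[S]$ non-singular. Computing one residual costs $\Ord(k^2)$. The same budget buys much more.

\begin{lem}\label{lem:share}
Given $V[P]$ and a set $J$ with $|P|,|J|=\Ord(k)$, we can multiply $(K/P)[J]$ by a vector in $\Ord(k^2)$ time.
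\end{lem}
\begin{proof}
Evaluate $K[J]x-K[J,P]K[P]^{-1}K[P,J]x$ from right to left.
\end{proof}

For random signs $x$, one such product gives unbiased estimates of $k$ residuals. Their variance is large if the items of $J$ are correlated. Algorithm~\ref{alg:probe} therefore first adds a random number of temporary random pivots. By \eqref{eq:drop}, any remaining correlation would make the next such pivot reduce the residual, and this cannot happen often. The part of the residual removed by the temporary pivots is a sum of squares, which we estimate separately.

\begin{algorithm}[tb]
\caption{Estimating all residuals}\label{alg:probe}
\begin{algorithmic}[1]
\Function{Deflate}{$K,S$}\Comment{$\Ord(k^\omega)$ time}
\State Draw $u$ uniformly from $\{0,\dots,k-1\}$, and draw $u$ independent uniform items of $\overline S$
\State Scan them with threshold $0$, extending a copy of $S$ to $P$
\State \Return $P$ and $V[P]$
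\EndFunction
\Function{Probe}{$K,S,P$}\Comment{$\Ord(nk)$ time}
\State Cut a random permutation of $\overline S$ into blocks of size $k$ (the last may be smaller)
\State Draw independent signs $x_j$; set $Y_i\gets x_i\sum_{j\in J}(K/P)_{i,j}x_j$ for each block $J$ and $i\in J$
\State Let $g\in\mathbb{R}^P$ be zero on $S$ and standard Gaussian on $P\setminus S$
\State $z\gets V[P]^{-\top}g$ and $Z_i\gets(K[i,P]z)^2$ for $i\in\overline S$
\State \Return $X_i=Y_i+Z_i$ for $i\in\overline S$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:var}
Suppose $N=|\overline S|>k$ and $a_i:=r_i(S)\le1$ for all $i\in\overline S$. Then, for every $i\in\overline S$,
\[
\E[X_i\mid P]=a_i,\qquad \E\,\mathrm{Var}(X_i\mid P)\le3a_i,\qquad \Pr(X_i\ge a_i\mid P)\ge0.15.
\]
\end{lem}
\begin{proof}
Condition on $P$ and let $E=K/P$. The variables $Y_i$ and $Z_i$ are independent. Since $K[i,P]z=V[i,P]g$, the variable $Z_i$ is $a_i-E_{i,i}$ times a $\chi^2_1$ variable. It has variance at most $2a_i$ and is at least its mean with probability at least $0.3$. The variable $Y_i$ is symmetric about $E_{i,i}$. This proves the first and third claims.

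Two given items share a block with probability at most $k/N$, so
\[
\mathrm{Var}(Y_i\mid P)\le\frac kN\sum_{j\in\overline S}E_{i,j}^2 .
\]
Let $P_u$ consist of $S$ and the first $u$ terms of an infinite sequence of independent uniform items of $\overline S$. The set $P$ has the same span as $P_u$ for a uniform $u<k$. Since $E_{j,j}\le1$, equation \eqref{eq:drop} gives
\[
\E\,\frac1N\sum_{j\in\overline S}E_{i,j}^2\le\frac1k\sum_{u=0}^{k-1}\E\big[r_i(P_u)-r_i(P_{u+1})\big]\le\frac{a_i}k .
\]
Hence $\E\,\mathrm{Var}(Y_i\mid P)\le a_i$.
\end{proof}

The error is of order $\sqrt{a_i}$, so rescaling each item by its estimate replaces $a_i$ by roughly $\sqrt{a_i}$ or more. A doubly logarithmic number of rescalings thus turns the additive error into a relative one.

\begin{thm}\label{thm:est}
Let $\nu>0$, $\Gamma=4+\max_{i\notin S}K_{i,i}/\nu$, and $\ell=\lceil\log_2\log_2\Gamma\rceil$. In time
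\[
\Ord\big((nk\varepsilon^{-2}+(nk+k^\omega)\ell)\log(n\ell/\delta)\big),
\]
we can compute numbers $\rho_i$ such that, with probability $1-\delta$,
\[
r_i(S)+\nu\le\rho_i\le(1+\varepsilon)(r_i(S)+\nu)\quad\text{for all }i\notin S.
\]
\end{thm}
\begin{proof}
If $|\overline S|\le k$, use Proposition~\ref{prop:block}. Otherwise, add $\nu$ to the diagonal outside $S$, which adds $\nu$ to each residual. Dividing row and column $i\notin S$ by $\sqrt c$ divides $r_i(S)$ by $c$ and leaves the other residuals unchanged. We apply such scalings implicitly and undo them at the end. First scale the diagonal outside $S$ to $1$, so that $a_i\in[1/\Gamma,1]$.

Call \textsc{Deflate} once and take the entrywise maximum of $16$ probes. By Lemma~\ref{lem:var}, its $i$th entry is below $a_i$ with probability at most $0.85^{16}$. By Chebyshev's inequality, it exceeds $32\sqrt{a_i}$ with probability at most $16\cdot3/31^2$. These probabilities sum to less than $1/4$. The median $v_i$ of $\Ord(\log(n\ell/\delta))$ independent repetitions therefore lies in $[a_i,32\sqrt{a_i}]$ for all $i$, except with probability $\delta/(2\ell)$.

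Rescale item $i$ by $v_i$. The new residual $a_i'=a_i/v_i$ satisfies $a_i'\le1$ and $2^{10}a_i'\ge(2^{10}a_i)^{1/2}$. After $\ell$ such rounds, every $a_i$ lies in $[2^{-11},1]$.

Now call \textsc{Deflate} and average $q$ probes. The mean squared error is at most $3a_i/q$. For a suitable $q=\Ord(\varepsilon^{-2})$, the average is thus within a factor $1\pm\varepsilon/3$ of $a_i$ with probability $3/4$. Take medians of independent repetitions again, and divide by $1-\varepsilon/3$.
\end{proof}

\subsection{Approximate greedy algorithm}\label{sec:approx}
For $\theta'<\theta$, a \emph{$(\theta',\theta)$-filter} returns a subset of $\overline S$ that contains every item of gain above $\theta$ and no item of gain at most $\theta'$. Let $F=\max_i\log L_{i,i}$.

\begin{lem}\label{lem:filter}
A $(\theta',\theta)$-filter can be run w.h.p.\ in $\tO(nk+k^\omega)$ time in the following cases:
\begin{itemize}
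\item[(a)] $\theta\ge0$ and $\theta'=\theta-\varepsilon$;
\item[(b)] $L\succeq I$, $\theta\ge\varepsilon F/(2k)>0$, and $\theta'=(1-\varepsilon)\theta$.
\end{itemize}
\end{lem}
\begin{proof}
For (a), apply Theorem~\ref{thm:est} to $L$ with $\nu=\varepsilon\ee^\theta/4$ and accuracy $\varepsilon/4$. Keep $i$ if $\rho_i>\ee^\theta$. An item of gain at most $\theta'$ has $r_i\le(1-\varepsilon/2)\ee^\theta$ and is rejected.

For (b), subtract $1$ from the diagonal outside $S$. The result is positive semi-definite and has residuals $r_i-1$. Use $\nu=\varepsilon(\ee^\theta-1)/2$ and accuracy $\varepsilon/2$, and keep $i$ if $\rho_i>\ee^\theta-1$. By convexity, an item of gain at most $\theta'$ has $r_i-1\le(1-\varepsilon)(\ee^\theta-1)$ and is rejected. Since $\ee^F-1\le F\kappa$, we have $\Gamma=\Ord(\kappa k/\varepsilon^2)$.
\end{proof}

\begin{algorithm}[tb]
\caption{\textsc{Sweep}$(\theta',\theta)$}\label{alg:sweep}
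\begin{algorithmic}[1]
\State $C\gets$ the output of a $(\theta',\theta)$-filter
\While{$C\ne\emptyset$ and $|S|<k$}
\State Scan $4k$ independent uniform items of $C$ with threshold $\ee^{\theta'}$, stopping if $|S|=k$
\State Intersect $C$ with the output of a new $(\theta',\theta)$-filter
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:approx}
The following hold w.h.p.
\begin{itemize}
\item[(a)] For any kernel, in $\tO((nk+k^\omega)\log\kappa)$ time we can select a sequence in which each item has a positive gain within $\varepsilon$ of the current maximum. The sequence has length $k$ unless all remaining gains are at most $\varepsilon$.
\item[(b)] If $L\succeq I$, in $\tO(nk+k^\omega)$ time we find $S$ with $|S|\le k$ and $f(S)\ge(1-1/\ee-\varepsilon)\log\OPT_k$.
\end{itemize}
\end{thm}
\begin{proof}
Algorithm~\ref{alg:sweep} adds only items of gain above $\theta'$. When it ends, either $|S|=k$ or all gains are at most $\theta$.

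Consider one iteration. Let $\pi_t$ be the fraction of $C$ that would be accepted as the $t$th sample, with $\pi_t=0$ once $|S|=k$. The sequence $\pi_t$ is non-increasing, and $\sum_{t\le4k}\E\pi_t\le k$ because at most $k$ items are accepted. Hence $\E\pi_{4k+1}\le1/4$. If the loop continues, the filter keeps at most a $\pi_{4k+1}$ fraction of $C$. A sweep therefore has $\Ord(\log n)$ iterations w.h.p.

For (a), let $\theta$ descend through the positive multiples of $\varepsilon/2$, starting from the least one above $\log\kappa$, and take $\theta'=\theta-\varepsilon/2$. During the sweep at $\theta$, all gains are at most $\theta+\varepsilon/2$, which proves the claim.

For (b), we may assume $F>0$. Use $\theta=(1-\varepsilon)^lF$ and $\theta'=(1-\varepsilon)\theta$ for $l=1,2,\dots$, ending with the first $\theta\le\varepsilon F/k$. There are $\Ord(\varepsilon^{-1}\log(k/\varepsilon))$ sweeps. Let $f^*=\log\OPT_k\ge F$. As $f$ is monotone and submodular, the maximum gain is always at least $(f^*-f(S))/k$, and each added item achieves $(1-\varepsilon)^2$ times the maximum. If $|S|=k$ at the end, then $f(S)\ge(1-\ee^{-(1-\varepsilon)^2})f^*$. Otherwise, $f^*-f(S)\le\varepsilon F\le\varepsilon f^*$. Rescaling $\varepsilon$ completes the proof.
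\end{proof}

\subsection{Exact greedy algorithm}\label{sec:exact}
We now compute the output of \textsc{Greedy} itself. For the running time, an adversary chooses a kernel $L^0$ and the input is
\[
L_{i,j}=\ee^{(\xi_i+\xi_j)/2}L^0_{i,j}.
\]
This changes the lengths (qualities) of the item vectors and keeps their directions. We assume that the $\xi_i$ are independent and that, for a given $\sigma\in(0,1/2]$,
\begin{equation}\label{eq:hazard}
\Pr(\xi_i>x-h)\le\ee^{h/\sigma}\Pr(\xi_i>x)\quad\text{for all }x\in\mathbb R,\ h\ge0 .
\end{equation}
Exponential, Laplace, and logistic noise of scale $\sigma$ satisfy \eqref{eq:hazard}. It implies that $\xi_i$ lies in any interval of length $h$ with probability at most $h/\sigma$.

Algorithm~\ref{alg:exact} processes intervals of gains from top to bottom. In each interval, a filter discards the items that cannot be selected. The remaining rows are then updated lazily, in batches given by repeated bisection.

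\begin{algorithm}[tb]
\caption{Exact greedy algorithm (halts as soon as $|S|=k$)}\label{alg:exact}
\begin{algorithmic}[1]
\State $S\gets\emptyset$
\For{$b=\sigma\lceil F/\sigma\rceil,\dots,2\sigma,\sigma$}
\State Run a $(b-2\sigma,b-\sigma)$-filter and compute the rows of the returned items
\State \Call{Refine}{$C,b-\sigma,b$}, where $C$ is the set of those items with gain above $b-\sigma$
\EndFor
\State \Return $S$
\Function{Refine}{$C,a,b$}\Comment{Does nothing if $C=\emptyset$}
\If{$b-a\le\sigma/(100nk)$}
\State Continue \textsc{FastGreedy} on $C$ while some gain exceeds $a$
\Else
\State $c\gets(a+b)/2$
\State \Call{Refine}{$\{i\in C:f_i(S)>c\},c,b$}
\State Extend the rows of $C\setminus S$ by the pivots just added
\State \Call{Refine}{$\{i\in C\setminus S:f_i(S)>a\},a,c$}
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

The gains accepted by \textsc{Greedy} are non-increasing. For $b\ge0$, let $S_b$ be the prefix of items accepted with gain above $b$. If $|S_b|<k$, let $N(b,h)$ be the number of $i\notin S_b$ with $f_i(S_b)\in(b-h,b]$. Otherwise, let $N(b,h)=0$.

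\begin{lem}\label{lem:near}
$\E N(b,h)\le(\ee^{h/\sigma}-1)k$.
\end{lem}
\begin{proof}
Fix $i$ and condition on $(\xi_j)_{j\ne i}$. This determines the analogous prefix $S'$ of the run with item $i$ deleted. If $i\notin S_b$, then $S_b=S'$. Thus $i$ is counted only if $|S'|<k$ and $f_i(S')\in(b-h,b]$. For the same reason, if $|S'|<k$ and $f_i(S')>b$, then $i\in S_b$.

The gain $f_i(S')$ is $\xi_i$ plus a constant (possibly $-\infty$). By \eqref{eq:hazard}, the probability that $i$ is counted is therefore at most $(\ee^{h/\sigma}-1)\Pr(i\in S_b)$. Sum over $i$ and use $|S_b|\le k$.
\end{proof}

\begin{thm}\label{thm:exact}
On every input, Algorithm~\ref{alg:exact} returns the greedy sequence w.h.p. Suppose \eqref{eq:hazard} holds and the diagonal of $L$ is at most $\kappa$ with probability $0.99$. Then, with probability at least $0.9$, the running time is
\[
\tO\big((nk/\sigma^3+k^\omega/\sigma)\log\kappa\big),
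\]
where $\tO$ also hides powers of $\log(1/\sigma)$.
\end{thm}
\begin{proof}
By induction, \textsc{Refine}$(C,a,b)$ starts with $S=S_b$, with $C$ equal to the set of all items of gain above $a$, and with the rows of $C$ up to date. It ends with $S=S_a$. Indeed, gains never increase, so no item outside $C$ can be selected during the call. This proves correctness.

Assume $F\le\log\kappa$. There are $\Ord(\sigma^{-1}\log\kappa)$ filters, each costing $\tO(nk/\sigma^2+k^\omega)$ by Theorem~\ref{thm:est}. The filter at $b$ returns at most $N(b,2\sigma)$ items. By Lemma~\ref{lem:near} and Proposition~\ref{prop:block}, their rows cost $\Ord(k^\omega)$ in expectation.

A non-leaf call on an interval $(b-h,b]$ has $|C|=N(b,h)$ and adds at most $|C|$ pivots. Its own work is thus $\Ord(N(b,h)k^{\omega-1})$, which has expectation $\Ord(k^\omega h/\sigma)$. The intervals of width $h$ come from a fixed grid of $\Ord(h^{-1}\log\kappa)$ intervals, and there are $\Ord(\log n)$ widths. The expected total is $\tO(k^\omega\sigma^{-1}\log\kappa)$, and we apply Markov's inequality.

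Finally, suppose a leaf has $|C|\ge2$. Then at some step $t$, an item $i$ that is still unselected after that step has gain within $\sigma/(100nk)$ of the accepted gain. Up to and including step $t$, the run agrees with the run without $i$. Given the other noise values, this confines $\xi_i$ to an interval of length $\sigma/(100nk)$. By a union bound over $i$ and $t$, this happens with probability at most $0.01$. Otherwise, the leaves take $\Ord(k^2)$ time in total.
\end{proof}

\section{Improving the approximation ratio in the same time}\label{sec:beyond}

\subsection{Reweighting algorithm}\label{sec:ek}
For $w\in\mathbb R^n_{\ge0}$ and $s>0$, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sum_iw_i\phi_i\phi_i^\top$. Define
\begin{align*}
H(s,w)&=sI+\sum_iw_i\phi_i\phi_i^\top,& D(s,w)&=\sum_iw_i\tau_i(s,w)=\sum_l\frac{\mu_l}{s+\mu_l},\\
\tau_i(s,w)&=\phi_i^\top H(s,w)^{-1}\phi_i,& Z(s,w)&=\prod_l\Big(1+\frac{\mu_l}s\Big)=\sum_{A\subseteq[n]}s^{-|A|}w^A\det L[A].
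\end{align*}
The function $D$ is non-decreasing in $w$ and non-increasing in $s$.

Let $T_0=\Theta(\log n)$ and $T_1=\Theta(\varepsilon^{-1}\log n)$, with large enough constants. Put
\[
\gamma=\varepsilon/T_0,\qquad M=68/\gamma,\qquad s_0=1/(2knM\kappa).
\]
Let $s(w)$ be the largest point $s$ of the grid $\{s_0(1+\frac1{4k})^l\}_{l\ge0}$ with $D(s,w)\ge k-\frac12$, or $s_0$ if there is none. Comparing with the next grid point shows that $D(s(w),w)<k$. We abbreviate $\tau_i(w)=\tau_i(s(w),w)$.

Suppose that $|w|\le2k$ and that $w$ has support $P$ of size $\tO(k)$. Binary search then finds $s=s(w)$ in $\tO(k^\omega)$ time. By the Woodbury identity,
\[
s\,\tau_i(w)=L_{i,i}-L[i,P]\big(L[P]+\mathrm{diag}(s/w_j)_{j\in P}\big)^{-1}L[P,i].
\]
This is the residual of $i$ with respect to new copies of the items $j\in P$ whose diagonal entries are raised by $s/w_j$. Theorem~\ref{thm:est} with $\nu=\varepsilon s$ therefore gives, in $\tO(nk+k^\omega)$ time, positive estimates with
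\[
\tau_i(w)\le\hat\tau_i(w)\le(1+\varepsilon)(\tau_i(w)+\varepsilon)\quad\text{for all }i\in[n].
\]

Algorithm~\ref{alg:ek} uses these estimates to reweight the items. There, $\textsc{Sample}(x,m)$ draws $m$ items independently from the distribution $x/|x|$ and returns $k/m$ times their vector of counts.

\begin{algorithm}[tb]
\caption{Reweighting algorithm for DPP MAP inference}\label{alg:ek}
\begin{algorithmic}[1]
\State $x\gets\mathbf 1$
\For{$t=1$ to $T_0$}
\State $z_t\gets\textsc{Sample}(x,16k)$, and double $x_i$ for every $i$ with $\hat\tau_i(z_t)>34$
\EndFor
\State $y\gets\gamma\sum_tz_t$ and $x\gets\mathbf 1$
\For{$t=1$ to $T_1$}
\State $w_t\gets y+\textsc{Sample}(x,\lceil kM/\varepsilon\rceil)$, and $x_i\gets x_i\hat\tau_i(w_t)$ for every $i$
\State Obtain a $k$-set $A_t$ by applying Proposition~\ref{prop:round} with weights $w_t$ on their support
\EndFor
\State \Return the set $A_t$ of largest determinant
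\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:exch}
Fix $x$ and $y$. Let $w=y+\textsc{Sample}(x,m)$, $\beta=k/m$, and $q_i(w)=\beta\tau_i(w)/(1+\beta\tau_i(w))$. If $q_i(w)\le\eta$ for all $i$ and all outcomes, then
\[
\E\sum_i\frac{x_i}{|x|}q_i(w)\le\frac{k+\eta}{m+1}.
\]
\end{lem}
\begin{proof}
Draw $m+1$ items $i_0,\dots,i_m$, and let $w^+$ be $y$ plus weight $\beta$ for each. Let $w^{(l)}$ omit the $l$th draw. By symmetry, it suffices to show $\sum_lq_{i_l}(w^{(l)})\le k+\eta$.

Let $s^*=\min_ls(w^{(l)})$, attained at $l=p$. The Sherman--Morrison formula gives
\[
q_{i_l}(w^{(l)})=\beta\tau_{i_l}(s(w^{(l)}),w^+)\le\beta\tau_{i_l}(s^*,w^+),
\]
with equality for $l=p$. The sum is thus at most $D(s^*,w^+)$. Since $\tau_i(s^*,w^+)\le\tau_i(s^*,w^{(p)})$ for all $i$, we have $D(s^*,w^+)\le D(s^*,w^{(p)})+q_{i_p}(w^{(p)})\le k+\eta$.
\end{proof}

\begin{lem}\label{lem:burn}
W.h.p., the vector $y$ in Algorithm~\ref{alg:ek} has the following property: every $w\ge y$ satisfies $\max_i\tau_i(w)\le M$ and $D(s(w),w)\ge k-\frac12$.
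\end{lem}
\begin{proof}
In the first loop, a doubled item has $\tau_i(z_t)\ge16$, so $q_i(z_t)\ge1/2$. By Lemma~\ref{lem:exch} with $y=0$ and $\eta=1$, such items hold at most $1/4$ of the weight in expectation. Hence $\E|x|\le n(5/4)^{T_0}$ after the loop, and $|x|<2^{T_0}$ w.h.p. In that case, each $i$ has a round $t$ with $\tau_i(z_t)\le34$.

Let $w\ge y$. We claim that $s(w)\ge\gamma s(z_t)/2$ for every $t$. This is clear if $\gamma s(z_t)\le s_0$. Otherwise,
\[
D(\gamma s(z_t),w)\ge D(\gamma s(z_t),\gamma z_t)=D(s(z_t),z_t)\ge k-\tfrac12,
\]
and rounding $\gamma s(z_t)$ down to the grid loses less than a factor $2$. The claim gives $H(s(w),w)\succeq\frac\gamma2H(s(z_t),z_t)$, and so $\tau_i(w)\le M$.

It follows that $\sum_i\phi_i\phi_i^\top\preceq nM\,H(s(w),w)$, whence $s(w)+\mu_k\ge1/(nM\kappa)=2ks_0$. If $s(w)=s_0$, each of the first $k$ terms of $D$ is at least $1-\frac1{2k}$. If $s(w)>s_0$, the bound on $D$ holds by definition.
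\end{proof}

\begin{thm}\label{thm:ek}
In $\tO(nk+k^\omega)$ time, Algorithm~\ref{alg:ek} returns w.h.p.\ a $k$-set $S$ with
\[
\OPT_k\le512k^2\,\ee^{(1+6\varepsilon)k}\det L[S].
\]
\end{thm}
\begin{proof}
All weight vectors $z_t$ and $w_t$ have support $\tO(k)$, which gives the time bound. Assume the conclusion of Lemma~\ref{lem:burn}.

In the second loop, $\beta\tau_i(w_t)\le\varepsilon$. By Lemma~\ref{lem:exch} with $\eta=\varepsilon$, the $x$-weighted average of $\tau_i(w_t)$ has expectation at most $(1+\varepsilon)^2$. Each round thus multiplies $\E|x|$ by at most $\ee^{4\varepsilon}$. By Markov's inequality, w.h.p.\ $|x|\le\ee^{5\varepsilon T_1}$ at the end, and so $\prod_t\tau_i(w_t)\le\ee^{5\varepsilon T_1}$ for every $i$. For an optimal set $O$, some $w=w_t$ therefore satisfies $\prod_{i\in O}\tau_i(w)\le\ee^{5\varepsilon k}$.

Put $s=s(w)$, $H=H(s,w)$, and $Z=Z(s,w)$, and let $\Phi$ have columns $(\phi_i)_{i\in O}$. The map $H^{1/2}$ expands squared $k$-dimensional volumes by at most $\prod_{l\le k}(s+\mu_l)\le s^kZ$. By Hadamard's inequality,
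\begin{equation}\label{eq:upper}
\OPT_k\le s^kZ\det(\Phi^\top H^{-1}\Phi)\le s^kZ\,\ee^{5\varepsilon k}.
\end{equation}

Next, let $A$ be a random set with probabilities $s^{-|A|}w^A\det L[A]/Z$, and put $p=\Pr(|A|=k)$. The size $|A|$ is a sum of independent Bernoulli variables with means $\mu_l/(s+\mu_l)$, so its mean lies in $[k-\frac12,k)$. Such a sum is unimodal, with a mode within $1$ of its mean \cite{Dar}. Hence $X=|A|-k+1$ satisfies $\Pr(X=l)\le p$ for all $l\ge1$. Since $\E X^2\le k+1\le2k$,
\[
\frac12\le\E X\le(8k)^2p+\frac{\E X^2}{8k}\le64k^2p+\frac14 .
\]
Thus $\sum_{|A|=k}w^A\det L[A]=p\,s^kZ\ge s^kZ/(256k^2)$. Also, $|w|=(1+\varepsilon)k$ gives $\sum_{|A|=k}w^A\le|w|^k/k!\le\ee^{(1+\varepsilon)k}$. Proposition~\ref{prop:round} and \eqref{eq:upper} complete the proof.
\end{proof}

\subsection{Extension to all cardinalities at once}
A useful feature of \textsc{Greedy} is that one run serves every budget $t\le k$. We can keep this feature together with a single-exponential ratio.

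For an $m\times m$ matrix $G\succeq0$, let $\Lambda_t(G)=\lambda_1(G)\cdots\lambda_t(G)$. The principal minors of order $t$ sum to at least $\Lambda_t(G)$, so their average is at least $2^{-m}\Lambda_t(G)$. Taking a Schur complement with respect to $j$ items subtracts a matrix of rank at most $j$. By Weyl's inequality, the $l$th eigenvalue afterwards is at least the $(l+j)$th eigenvalue before.

Now let $|S|=j\le t=|O|$, with $L[S]$ and $L[O]$ non-singular. Applying the two facts to $(L/S)[O]$ gives a set $T\subseteq O\setminus S$ of size $t-j$ with
\begin{equation}\label{eq:ext}
\det L[S\cup T]\ge2^{-t}\det L[S]\cdot\frac{\det L[O]}{\Lambda_j(L[O])}.
\end{equation}

\begin{thm}\label{thm:nested}
There is an absolute constant $c$ such that, in $\tO(nk+k^\omega)$ time, we find w.h.p.\ a sequence $j_1,\dots,j_k$ with $\det L[\{j_1,\dots,j_t\}]\ge c^{-t}\OPT_t$ for every $t\le k$.
\end{thm}
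\begin{proof}
We build nested sets $A_t$ of sizes $t=1,2,4,\dots,k$, starting from $A_0=\emptyset$. To go from size $j$ to the next size $t$, run Algorithm~\ref{alg:ek} on $L/A_j$ with budget $t-j$ and $\varepsilon=1/2$. This is allowed since $\lambda_{t-j}(L/A_j)\ge\lambda_t(L)\ge1/\kappa$. We never form all of $L/A_j$. Instead, we include $A_j$ among the pivots in Theorem~\ref{thm:est}, and we obtain submatrices of order $\tO(k)$ by Proposition~\ref{prop:block}.

For an optimal $t$-set $O$, we have $\Lambda_j(L[O])\le2^t\OPT_j$. By \eqref{eq:ext} and Theorem~\ref{thm:ek}, the step from $j$ to $t$ multiplies the approximation ratio by $\ee^{\Ord(t)}$. The sizes grow geometrically, so $\det L[A_t]\ge\ee^{-\Ord(t)}\OPT_t$.

Next, let $j<u<t$ and $G=(L/A_j)[A_t\setminus A_j]$. Applying \eqref{eq:ext} to an optimal $u$-set and $O=A_t$ gives $\Lambda_u(L[A_t])\ge\ee^{-\Ord(t)}\OPT_u$. We also have $\det L[A_j]\ge\ee^{-\Ord(t)}\Lambda_j(L[A_t])$. By Weyl's inequality,
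\[
\det L[A_j]\cdot\Lambda_{u-j}(G)\ge\ee^{-\Ord(t)}\Lambda_u(L[A_t])\ge\ee^{-\Ord(t)}\OPT_u .
\]
Since $t\le2u$, it remains to order the $m$ indices of $G$ so that each prefix of length $v$ has determinant at least $\ee^{-\Ord(m)}\Lambda_v(G)$.

If $m>1$, let $h=\lfloor m/2\rfloor$. Proposition~\ref{prop:round} with unit weights finds an $h$-set $Q$ with $\det G[Q]\ge2^{-m-1}\Lambda_h(G)$. Order $Q$ recursively using $G[Q]$, and then order the remaining indices using $G/Q$. For $v\le h$, the inequalities $\lambda_l(G[Q])\le\lambda_l(G)$ give $\Lambda_v(G[Q])\ge2^{-m-1}\Lambda_v(G)$. For $v>h$, Weyl's inequality gives $\det G[Q]\,\Lambda_{v-h}(G/Q)\ge2^{-m-1}\Lambda_v(G)$. Each prefix follows one branch of the recursion, so its total loss is $2^{\Ord(m)}$. The recursion takes $\tO(m^\omega)$ time.
\end{proof}

\subsection{Extension to the \texorpdfstring{$B$}{B}-input setting}
Suppose we are instead given $B\in\mathbb R^{d\times n}$ with $L=B^\top B$, $k\le d$, and no zero columns. Theorem~\ref{thm:est} can then be replaced by random projection as in \cite{SS}: project $\Ord(\varepsilon^{-2}\log(n/\delta))$ Gaussian vectors off the span of the pivots, and multiply by $B^\top$. Copies with raised diagonal entries get one extra coordinate each. All other accesses to $L$ are in blocks, and Proposition~\ref{prop:block}(a) now costs $\Ord((m+\ell)dk^{\omega-2})$.

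Theorems~\ref{thm:approx}(a), \ref{thm:exact}, \ref{thm:ek}, and \ref{thm:nested} thus hold with $nk$ replaced by $\mathrm{nnz}(B)+dk$ and $k^\omega$ replaced by $dk^{\omega-1}$, where $\mathrm{nnz}$ counts non-zero entries. The corresponding worst-case bound in \cite{HOSFI} is $\Ord(kn(d+\log n))$.

\section{Lower bounds}\label{sec:lb}

\subsection{Number of kernel entries}
The following bound is analogous to one for low-rank approximation \cite{MW}.

\begin{thm}
Let $2\le k\le n/8$. Suppose an algorithm, given any kernel of rank $k$ with entries in $\{0,4\}$, finds a $k$-set of non-zero determinant with probability $2/3$. Then it reads $\Omega(nk)$ entries in the worst case.
\end{thm}
\begin{proof}
Let the first $k-1$ item vectors be $2e_1,\dots,2e_{k-1}$. Each of the other $N=n-k+1$ items independently copies one of them uniformly. Call this the null instance. The actual input replaces a uniformly random one of these $N$ items by $2e_k$, and a correct output must contain that item.

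By Yao's principle, consider a deterministic algorithm that makes at most $Q=N(k-1)/32$ queries, and run it on the null instance. Call $i$ \emph{matched} if some off-diagonal query involving $i$ returns $4$. If $i$ is not matched, replacing it by $2e_k$ does not change the run. The success probability is therefore at most $(k+\E[\#\text{matched}])/N$, where we count among the $N$ random items.

Fix $i$ and the vectors of the other items. Until $i$ is matched, the run agrees with the one in which $\phi_i=2e_k$, which does not depend on the null vector of $i$. Hence $i$ is matched within its first $\lfloor(k-1)/4\rfloor$ queries with probability at most $1/4$. At most $8Q/(k-1)=N/4$ items take part in more queries than that. The success probability is thus at most $1/2+1/7<2/3$.
\end{proof}

The running times in Theorems~\ref{thm:ek} and \ref{thm:nested} are therefore optimal up to the hidden factors whenever $n\ge k^{\omega-1}$. We do not know whether the term $k^\omega$ is necessary.

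\subsection{Exact greedy selection without noise}
\begin{thm}\label{thm:tri}
Let $0<\alpha\le1$ and $c\ge2$. Suppose the exact greedy solution can be computed for all $L\succeq I$ with diagonal at most $4$ in $\Ord(nk^{2-\alpha}+k^c)$ time. Then triangles in $N$-vertex graphs can be detected in $\Ord(N^{3-\alpha/c})$ time, by a reduction that uses no matrix multiplication.
\end{thm}
\begin{proof}
Let $P$ be a set of $k-1$ vertices, with adjacency matrix $A$. For each vertex $z$ of the graph, let $a_z\in\{0,1\}^P$ indicate its neighbors in $P$. Create one item for each vertex of $P$ and a further item for each $z$, so that $n=N+k-1$. With $\eta=1/(8n^3)$, set
\[
L[P]=4(I+\eta A),\qquad L[z,P]=2\eta\,a_z^\top,\qquad L_{z,z}=2+\eta^2\|a_z\|^2,\qquad L_{z,z'}=0\quad(z\ne z').
\]
After $\Ord(Nk)$ preprocessing, each entry is available in constant time. The off-diagonal row sums are at most $1/2$, so $L\succeq I$ and $L[P]\succeq3.5I$. Hence \textsc{Greedy} selects all of $P$ first. At that point,
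\[
r_z(P)=2+\eta^3a_z^\top Aa_z-\eta^4a_z^\top A^2(I+\eta A)^{-1}a_z .
\]
The last term is smaller than $\eta^3$ in absolute value. The number $a_z^\top Aa_z$ is twice the number of edges in $P$ that form a triangle with $z$. The $k$th greedy item therefore lies in such a triangle whenever one exists, and we can check this in $\Ord(k^2)$ time.

We can cover all vertex pairs with $\Ord(N^2/k^2)$ sets $P$. Taking $k=\Theta(N^{1/c})$ gives the bound.
\end{proof}

Triangle detection is subcubic-equivalent to Boolean matrix multiplication \cite{VW}, and the truly subcubic algorithms we know of all rely on fast matrix multiplication. Theorems~\ref{thm:approx} and \ref{thm:exact} achieve the term $nk$ without it. Removing both the tolerance $\varepsilon$ and the noise $\sigma$ by similar means would therefore give a new kind of algorithm for triangle detection.

\end{document}
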